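# Minimax Rates and Query Complexity of Black-Box Transfer across Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained predictor built on features $Z$ can be moved to new features $X$ with the help of unlabeled pairs $(X,Z)$. Existing methods either regress its predictions on $X$ or impute $Z$. We show that both can be polynomially suboptimal, and we find the optimal rate. Suppose that the black box is $\alpha$-Hölder on $\mathbb R^q$, and that $Z$ is the value at $X\in[0,1]^d$ of a random $\beta$-Hölder map with arbitrary law, where $\beta\ge1$. With $n$ pairs, the minimax squared error of transfer decays with exponent
$$
\rho_*=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{2\alpha\beta}{d},\ \frac{2\alpha\beta+d(\beta-1)}{d(2\beta-1)}\Big\}.
$$
This exponent does not involve $q$. For every $\alpha$ and $d$, it exceeds $1/2$ once $\beta$ is large enough. The gain comes from evaluating the black box at inputs absent from the data, and for large $q$ we determine what such queries are worth. With none, the exponent is $2\alpha/(2\alpha+d)$ when $\alpha\le\beta$. About $n\log n$ queries raise it to $\min\{2\beta/(2\beta+d),2\alpha/d\}$. Any further gain requires $n^{\Omega(q)}$ queries, and $n^{O(q)}$ suffice to reach $\rho_*$. We also obtain the minimax rate, up to logarithms, for every combination of pairs and labels.

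## 1 Introduction

When an instrument is replaced, a predictor trained on the old measurements $Z$ no longer accepts the new measurements $X$. Labels for the new instrument are usually few. The old predictor $f$ can still be run, however, and the two instruments can be operated side by side to produce unlabeled pairs $(X,Z)$.

Kwon and Ham (2026) gave a statistical framework for this problem. They split the target regression function as
$$
\underbrace{\mathbb E[Y\mid X]}_{g(X)}=\underbrace{\mathbb E[f(Z)\mid X]}_{h(X)}+\underbrace{\mathbb E[Y-f(Z)\mid X]}_{\delta(X)}. \tag{1}
$$
They estimate the transferable component $h$ by regressing the pseudo-labels $f(Z_j)$ on $X_j$, and they fit the non-transferable component $\delta$ to the labels. Their main competitor imputes $Z$ from $X$ and then applies $f$. The two methods are compared through upper bounds.

Pseudo-label regression treats each pair as one noisy observation of $h$. A rough black box can make $h$ rough, so the method pays to relearn complexity that $f$ already contains. Yet the relation between two instruments is often much simpler than the prediction task, and $f$ can be evaluated anywhere. This leads to our question: how accurately can a complex black box be carried across a simple relation between feature sets, and how many evaluations does that take? Figure 1 states the problem.

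> **Goal:** Recover $g$ in $L^2(P_X)$.
>
> **Given:**
> - A sample $\mathcal D_A$ of $n_A$ pairs $(X_j,Z_j)$, with pseudo-labels $f(Z_j)$.
> - A sample $\mathcal D_T$ of $n_T$ labeled observations $(X_k,Y_k)$.
> - A budget of $N$ further evaluations of $f$, called *queries*, at adaptively chosen inputs.
>
> **Figure 1.** Transfer with a query budget.

We take $f$ to be $\alpha$-Hölder and $Z=M(X)$, where $M$ is a random $\beta$-Hölder map independent of $X$. We call $M$ the *bridge*, and we place no restriction on its law. Table 1 gives the answer.

| Queries $N$ | Best exponent $\rho$ in the transfer error $n_A^{-\rho}$ | Sharpness |
|---|---|---|
| $0$ | $\rho_0=\frac{2\alpha}{2\alpha+d}$, for $\alpha\le\beta$ | within $O(1/q)$ (Theorem 2) |
| from $Cn_A\log n_A$ to any fixed power of $n_A$ | $\rho_1=\min\{\frac{2\beta}{2\beta+d},\frac{2\alpha}{d}\}$ | within $O(1/q)$ (Theorem 3) |
| at least $Cn_A^{q/(2\alpha)}$ | $\rho_*$ | exact for every $q$ (Theorem 1) |

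**Table 1.** The value of queries when $n_A\ge n_T$. The cost of learning $\delta$ is added in each row.

For a Lipschitz black box with $d=\beta=4$, the three exponents are $1/3$, $1/2$ and $2/3$. With $d=\beta=11$, they are $2/13$, $2/11$ and $4/7$. The lower bound in the middle row also covers imputation, including imputation by an arbitrary conditional generative model (Corollary 1).

Our method splits the black box into layers of increasing resolution and transfers each layer separately. Fine layers are harder to transfer, but they are also less noisy. The same decomposition handles scarce pairs (Theorem 4). There it shows that a black box can improve the rate even when no pairs are available.

### 1.1 Related literature

The closest work is Kwon and Ham (2026), from which we take the sampling model, the decomposition (1) and the residual step. Under our assumptions with $\alpha\le\beta$, the function $h$ is $\alpha$-Hölder, and their first-step bound is $n_A^{-\rho_0}\log^3n_A$. Their lower bound concerns estimators that do not use the pairs. Zhou (2026) finds minimax rates for correcting a black box defined on the target features. Su, Zhou and Huang (2026) find minimax rates for regression with pseudo-labels supplied as part of the data. These results do not address queries in a second feature space.

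Representing $Z$ as a function of $X$ and independent noise is standard in conditional generative modeling (Liu et al., 2021). Tang and Yang (2025) and Park, Moon and Kim (2026) derive minimax rates for the entire conditional law. Their losses control all test functions at once, and their exponents depend on the dimension of the response or of its support. We need only one test function, to which the estimator may be tailored. Regression with a composite regression function (Juditsky, Lepski and Tsybakov, 2009; Schmidt-Hieber, 2020) is also different. Here the outer function can be queried, and $h$ is an arbitrary mixture of compositions.

Several ingredients come from earlier work. Estimating the terms of a telescoping sum separately is the multilevel idea of Heinrich and Sindambiwe (1999), and Tang and Yang (2025) also separate test functions by scale. Lemma 1(ii) is a classical type of bound for convex hulls (Carl, Kyrezi and Pajor, 1999). Spreading mass over many orthogonal directions is the usual source of $n^{-1/2}$ lower bounds in convex aggregation (Tsybakov, 2003), and Klusowski and Barron (2017) use sinusoids for this purpose. To our knowledge, the exponent $\rho_*$, the query bounds and the joint rate in Theorem 4 are new.

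### 1.2 Organization

Section 2 introduces the bridge and the layers, and Section 3 describes the estimator. Section 4 gives the minimax rate and the query bounds. Section 5 treats scarce pairs, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Transfer through a smooth bridge

The $\mathcal C^a$ norm of a function is the sum of the supremum norms of its derivatives of order less than $a$, and of the Hölder seminorms, with exponent $a-\lceil a\rceil+1$, of its derivatives of order $\lceil a\rceil-1$. Fix $\alpha>0$, $\beta\ge1$ and $K\ge1$. Let $\mathcal M$ be the set of maps $[0,1]^d\to\mathbb R^q$ whose coordinates have $\mathcal C^\beta$ norm at most $K$. Our model is
$$
\|f\|_{\mathcal C^\alpha(\mathbb R^q)}\le1,\qquad Z=M(X),\qquad M\in\mathcal M\text{ random and independent of }X. \tag{2}
$$
Thus $h(x)=\mathbb Ef(M(x))$. The model allows bounded additive or multiplicative noise, random coefficients, mixtures and deterministic relations. No conditional density is required. The affine bridge simulated by Kwon and Ham (2026) is of this form for every $\beta$.

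Constants $c,C$ depend only on $(\alpha,\beta,d,q,K)$. We write $\|\cdot\|_2$ for the norm of $L^2(P_X)$ and $\|\cdot\|$ for that of $L^2([0,1]^d)$. The logarithm of the smallest size of an $\varepsilon$-net of $\mathcal H$ in $\|\cdot\|$, with centers in $\mathcal H$, is denoted by $H(\varepsilon,\mathcal H)$.

### 2.1 Decomposition: coarse and fine layers

Put $r=\lceil\alpha\rceil$. Let $W\in\mathbb R^q$ have independent coordinates with density proportional to $\{\sin(w/(2r+2))/w\}^{2r+2}$. Then $\mathbb E|W|^{2\alpha}<\infty$, and the characteristic function of $W$ is supported in $[-1,1]^q$. Set $T_{-1}=0$, and for $j\ge0$ define
$$
T_j(z,w)=\sum_{l=1}^r(-1)^{l+1}\binom rl f(z+l2^{-j}w),\qquad f_j(z)=\mathbb E\{T_j(z,W)-T_{j-1}(z,W)\}.
$$
This is the classical Jackson construction. Up to sign, $f(z)-T_j(z,w)$ is an $r$th difference of $f$, so it is bounded by $C2^{-j\alpha}|w|^\alpha$. Hence, with uniform convergence,
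$$
f=\sum_{j\ge0}f_j,\qquad h=\sum_{j\ge0}h_j,\qquad h_j(x)=\mathbb Ef_j(M(x)).
$$
The Fourier transform of $f_j$ is supported in $[-2^j,2^j]^q$.

Let $U_j=T_j(Z,W)-T_{j-1}(Z,W)$, with $W$ drawn independently for each pair. For a constant $B$,
$$
\|f_j\|_\infty\le B2^{-j\alpha},\qquad \mathbb E(U_j\mid X)=h_j(X),\qquad \mathbb E(U_j^2\mid X)\le B^22^{-2j\alpha}. \tag{3}
$$
When $\alpha\le1$ and $j\ge1$, the response $U_j$ is simply the difference of two predictions at jittered inputs.

### 2.2 Quantifying the difficulty of a layer

For a function $F$ on $\mathbb R^q$, let $\mathcal K(F)$ be the set of functions $x\mapsto\mathbb EF(M(x))$ obtained as the law of $M$ varies. Then $h_j\in\mathcal K(f_j)$. We measure the size of this class in two ways.

**Lemma 1.** *Let $\lambda\ge1$ and $0<\varepsilon\le1$. Suppose that $\|F\|_\infty\le1$ and that the Fourier transform of $F$ is supported in $[-\lambda,\lambda]^q$.*

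*(i) Every element of $\mathcal K(F)$ is within $C\varepsilon$, in $\|\cdot\|$, of a real $2\pi$-periodic trigonometric polynomial of degree at most $C\{\lambda+(\lambda/\varepsilon)^{1/\beta}\}$ in each variable.*

*(ii) $H(\varepsilon,\mathcal K(F))\le C\lambda^{d/\beta}\varepsilon^{-\max\{2,d/\beta\}}$, with an extra factor $\log^2(e/\varepsilon)$ if $2\beta=d$.*

The space in (i) does not depend on $F$, whereas constructing the net in (ii) requires knowing $F$. This difference underlies the gap between $\rho_1$ and $\rho_*$.

With $n$ observations, the better of the two bounds gives squared error of order
$$
\psi(\lambda,n)=1\wedge\left[\Big(\frac{\lambda^{d/\beta}}n\Big)^{\frac{2\beta}{2\beta+d}}+\min\Big\{\frac{\lambda^d}n,\Big(\frac{\lambda^{d/\beta}}n\Big)^{1/2}\Big\}\right]. \tag{4}
$$
By (3), the layer with $\lambda=2^j$ therefore costs $\lambda^{-2\alpha}\psi(\lambda,n_A)$. We show that this cost is unavoidable at every $\lambda$.

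## 3 Estimation

The procedure has a light version, which only jitters the observed inputs, and a full version, which uses knowledge of the whole black box.

**Algorithm 1 (Multilevel black-box transfer).**

**Input:** $\mathcal D_A$, $\mathcal D_T$, access to $f$, and a class $\Delta$ containing $\delta$.

**Step 1 (transferable component).** For $j\ge0$, write $\lambda=2^j$. The *linear fit* is least squares over trigonometric polynomials of degree $C\{\lambda+(n_A\lambda^2)^{1/(2\beta+d)}\}$, clipped at $\pm B\lambda^{-\alpha}$. The *net fit* is least squares over a smallest net of $\mathcal K(f_j)$ of radius $B\lambda^{-\alpha}\psi(\lambda,n_A)^{1/2}$.

- *Light version.* For each $j$ with $\lambda^d\le n_A$, regress $U_j$ on $X$ by the linear fit.
- *Full version.* For each $j$ with $\lambda^{d/\beta}\le n_A$, regress $f_j(Z)$ on $X$. Use the linear fit if $\lambda^{d(2-1/\beta)}\le n_A$, and the net fit otherwise.

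Let $\widehat h$ be the sum of the fitted layers $\widehat h_j$.

**Step 2 (non-transferable component).** Choose $\varepsilon$ to minimize $\varepsilon^2+H(\varepsilon,\Delta)/n_T$ up to a factor of two. Obtain $\widehat\delta$ by least squares of $Y-\widehat h(X)$ over a smallest $\varepsilon$-net of $\Delta$.

**Output:** $\widehat g=\widehat h+\widehat\delta$.

The light version makes at most $\lceil\alpha\rceil n_A(1+\log_2n_A)$ queries, whatever $q$ is.

The full version can be run with $Cn^{q/(2\alpha)}$ queries, where $n=n_A+n_T$. Evaluate $f$ on a grid of mesh $cn^{-1/(2\alpha)}$ in $[-K,K]^q$. Fix a finite $n^{-1/2}$-net of the Hölder ball for the supremum norm on this cube, and let $\widetilde f$ be its member closest to $f$ on the grid. Local polynomial interpolation gives $|f-\widetilde f|\le Cn^{-1/2}$ on the cube. Using $\widetilde f$ in place of $f$ therefore changes $h$ by at most $Cn^{-1/2}$, which is negligible in every bound below.

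## 4 Theory

Section 4.1 lists the assumptions, and Section 4.2 gives the minimax rate. Section 4.3 restricts the query budget and applies the resulting bounds to the two existing approaches.

### 4.1 Assumptions

**Assumption A.** The samples $\mathcal D_A$ and $\mathcal D_T$ are independent, and each is i.i.d. They share an unknown covariate law $P_X$ on $[0,1]^d$ with density at most $K$. Also, $\mathbb E[e^{t\{Y-g(X)\}}\mid X]\le e^{t^2/2}$ for all $t\in\mathbb R$.

**Assumption B.** The black box and the bridge satisfy (2).

**Assumption C.** The function $\delta$ belongs to a given class $\Delta$, which contains $0$ and is uniformly bounded by $K$.

Let $\mathcal R(n_A,n_T,N)$ be the minimax value of $\mathbb E\|\widehat g-g\|_2^2$. The infimum is over all randomized estimators with the access described in Figure 1. The supremum is over all black boxes and laws satisfying Assumptions A–C. The value $N=\infty$ means that $f$ is known.

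The cost of $\delta$ is that of ordinary regression. Put
$$
\overline\phi_n=\inf_{\varepsilon>0}\{\varepsilon^2+H(\varepsilon,\Delta)/n\},
$$
and let $\underline\phi_n$ be the minimax risk over $\Delta$ with $n$ observations, uniform design and standard Gaussian noise. For an $s$-Hölder ball, both have order $n^{-2s/(2s+d)}$ (Stone, 1982). In general, $\overline\phi_n\le\sup_{\delta\in\Delta}\|\delta\|^2$. The bounds below thus cover both a smooth and a small $\delta$.

### 4.2 Minimax rates

Set $\ell_n=\log^4n$ if $\alpha\in\{d/(2\beta+d),\,d/(4\beta)\}$ or $2\beta=d$. Otherwise set $\ell_n=1$.

**Theorem 1.** *Under Assumptions A–C, let $n_A\ge n_T\ge2$ and $Cn_A^{q/(2\alpha)}\le N\le\infty$. Then*
$$
c\big(n_A^{-\rho_*}+\underline\phi_{n_T}\big)\le\mathcal R(n_A,n_T,N)\le C\big(\ell_{n_A}n_A^{-\rho_*}+\overline\phi_{n_T}\big),
$$
*where*
$$
\rho_*=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{2\alpha\beta}{d},\ \frac{2\alpha\beta+d(\beta-1)}{d(2\beta-1)}\Big\}. \tag{5}
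$$
*The full version of Algorithm 1 attains the upper bound. The lower bound holds for every $N$.*

The three terms in (5) come from three resolutions.

- The first comes from $\lambda=1$. It is the rate for learning a $\beta$-Hölder function. When it is the minimum, the roughness of the black box costs nothing.
- The second comes from $\lambda=n_A^{\beta/d}$. Beyond this resolution, even a deterministic bridge cannot be located from the pairs.
- The third comes from $\lambda=n_A^{\beta/\{d(2\beta-1)\}}$. Here the hard bridges mix many local slopes, each too rare to be resolved. This term is the unique minimum exactly when $\beta>\max\{1,d/2\}$ and
$$
\frac d{4\beta}<\alpha<\frac{d(2\beta^2-\beta d+d)}{2\beta(2\beta+d)}.
$$

In particular, $\rho_*>1/2$ whenever $\beta>\max\{d/2,d/(4\alpha)\}$, and $\rho_*\to\min\{1,1/2+\alpha/d\}$ as $\beta\to\infty$. For such bridges, $n_A\ge n_T^2$ pairs make the transfer error $O(1/n_T)$. The bound for pseudo-label regression reaches this level only when $n_A\ge n_T^{1+d/(2\alpha)}$.

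**Remark 1 (Other bridges).** The proof of Lemma 1(ii) uses only the entropy of $\mathcal M$. Suppose that $\mathcal M$ is any class of maps into $[-K,K]^q$ with supremum-norm entropy $O(\varepsilon^{-p})$, such as a compositional class of Schmidt-Hieber (2020). Use the net fit for every $\lambda^p\le n_A$, with radius $B\lambda^{-\alpha}(\lambda^p/n_A)^{1/(2+\max\{2,p\})}$. The same proof then gives transfer error $O(n_A^{-\min\{1/2,\,2/(2+p),\,2\alpha/p\}}\log^4n_A)$.

### 4.3 When queries help

Throughout this subsection, Assumptions A–C hold, $n_A\ge n_T\ge2$, and $n_A$ is sufficiently large.

#### 4.3.1 Pseudo-label learning

**Theorem 2.** *If $\alpha\le\beta$ and $q>3d$, then*
$$
c\big(n_A^{-\rho_0(1+4\alpha/q)}+\underline\phi_{n_T}\big)\le\mathcal R(n_A,n_T,0)\le C\big(n_A^{-\rho_0}+\overline\phi_{n_T}\big).
$$

The lower bound applies to the estimator of Kwon and Ham (2026), with any regression method in either step. It also applies to methods that use the $Z_j$ themselves. When $q$ is large, the smoothness of the bridge can hardly be exploited without queries.

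#### 4.3.2 Limited queries and imputation-based learning

**Theorem 3.** *(i) The light version of Algorithm 1 satisfies*
$$
\mathbb E\|\widehat g-g\|_2^2\le C\big(\ell_{n_A}n_A^{-\rho_1}+\overline\phi_{n_T}\big).
$$

*(ii) If $q>3d$, then for every finite $N$,*
$$
\mathcal R(n_A,n_T,N)\ge c\,n_A^{-2\alpha/d}\,(n_A+N)^{-6(\alpha+d)/(q-3d)}.
$$
*This holds even when $X$ is uniform, $\delta=0$ and $M$ is almost surely affine.*

We have $\rho_1>\rho_0$ whenever $\alpha<\beta$, so jittering already gives a polynomial improvement. We have $\rho_*>\rho_1$ whenever $\beta>1$ and $\alpha<\beta d/(2\beta+d)$. By (ii), an error of order $n_A^{-2\alpha/d-\eta}$ with $\eta>0$ requires
$$
n_A+N\ge c\,n_A^{\eta(q-3d)/\{6(\alpha+d)\}}.
$$
In this range, the number of queries needed for the minimax rate is therefore $n_A^{\Theta(q)}$.

Imputation can be made consistent by averaging $f$ over an estimated conditional law of $Z$. The next result shows that this does not reach $\rho_*$ in general.

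**Corollary 1.** *Fix $\kappa,\eta>0$, and let*
$$
\widehat g_{\rm Imp}(x)=\int f(z)\,\widehat\mu(dz\mid x)+\widehat v(x),
$$
*where the Markov kernel $\widehat\mu$ and the correction $\widehat v$ are computed in any way from the data and at most $n_A^\kappa$ queries. There is $q_0=q_0(\alpha,d,\kappa,\eta)$ such that, for $q\ge q_0$, the worst-case risk of $\widehat g_{\rm Imp}$ is at least $cn_A^{-2\alpha/d-\eta}$.*

## 5 Extension to scarce pairs

We now drop the condition $n_A\ge n_T$. A pair observes the layer at resolution $\lambda$ with noise of size $\lambda^{-\alpha}$, while a label observes it with noise of size one. This suggests the effective sample size $n_A+n_T\lambda^{-2\alpha}$ and the rate
$$
\Psi(n_A,n_T)=\sup_{\lambda\ge1}\ \lambda^{-2\alpha}\,\psi\big(\lambda,\ n_A+n_T\lambda^{-2\alpha}\big).
$$

### 5.1 Estimation

Layer $j$ is estimated from the pairs if $n_A\ge n_T2^{-2j\alpha}$. The remaining, coarser layers are estimated from the labels together with $\delta$, by least squares over a sum of nets. Section S5 specifies the nets.

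### 5.2 Theory

**Theorem 4.** *Under Assumptions A–C, let $n_A\ge0$, $n_T\ge2$, $n=n_A+n_T$ and $Cn^{q/(2\alpha)}\le N\le\infty$. Then*
$$
c\big\{\Psi(n_A,n_T)+\underline\phi_{n_T}\big\}\le\mathcal R(n_A,n_T,N)\le C\big\{\Psi(n_A,n_T)\log^4n+\overline\phi_{n_T}\big\}.
$$

The theorem has two notable consequences. First, the black box is useful without any pairs. Evaluating the supremum at its breakpoints gives $\Psi(0,n_T)\asymp n_T^{-\rho_\dagger}$, where
$$
\rho_\dagger=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{2\alpha\beta}{2\alpha\beta+d},\ \frac{2\alpha\beta+d(\beta-1)}{2\alpha\beta+d(2\beta-1)}\Big\}.
$$
If $\beta>\max\{1,\alpha\}$, this exceeds the exponent $\rho_0$ of ordinary $\alpha$-Hölder regression. There is no conflict with Theorem 3 of Kwon and Ham (2026), whose hard instances are not required to have a smooth bridge.

Second, the two samples together can be polynomially better than either one alone. Take $d=\beta=1$, $\alpha=1/2$ and $n_A=n_T^{3/4}$. Then $\Psi(n_A,0)\asymp\Psi(0,n_T)\asymp n_T^{-1/2}$, while $\Psi(n_A,n_T)\asymp n_T^{-7/12}$.

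## 6 Discussion

When the feature sets are smoothly related, the accuracy of transfer depends on how the black box may be used. For large $q$, its predictions on the observed inputs give only the ordinary regression rate. A few jittered evaluations per pair give essentially the best exponent available under any fixed polynomial budget. Full knowledge of the black box can give more.

Some questions remain. The exponents in Theorems 2 and 3 are sharp only up to $O(1/q)$, and we do not determine the exact trade-off for $N=n_A^{\kappa q}$. Our estimators use $\alpha$, $\beta$, $K$ and $\Delta$, and the constants depend on $q$. The light version needs only linear least squares in Step 1, but the net fits are not designed to be computationally efficient. We have not studied finite-sample performance.

# Supplementary Material

Section S1 fixes notation and recalls standard tools. Sections S2 and S3 prove the upper bounds of Section 4 and the lower bound for a known black box. Section S4 proves the query lower bounds, Section S5 completes Theorem 4, and Section S6 proves Lemma 1.

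## S1 Notation and technical tools

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For an integer $L\ge1$ and $i\in I=\{0,\dots,L-1\}^d$, put $\varphi_i(x)=\varphi(Lx-i)$. *Cell* $i$ is $(i+[0,1]^d)/L$, its *core* is $(i+[1/4,3/4]^d)/L$, and its center is $x_i$.

In any dimension $k$, let $\chi\ge0$ be smooth and supported in $(-1,1)^k$, with $\sum_{w\in\mathbb Z^k}\chi(\cdot-w)=1$ and $\chi\ge c$ on $[-3/4,3/4]^k$.

We use four known results. In the first two, $u=\mathbb E(U\mid X)$ is estimated from $n$ i.i.d. copies of $(X,U)$.

**(F1)** (Mourtada, Vaškevičius and Zhivotovskiy, 2021, Theorem 1.) Suppose that $\mathbb E(U^2\mid X)\le b^2$. Least squares over a linear space $\mathcal V$, clipped at $\pm b$, satisfies
$$
\mathbb E\|\widehat u-u\|_2^2\le\inf_{v\in\mathcal V}\|v-u\|_2^2+8b^2\dim(\mathcal V)/(n+1).
$$

**(F2)** (See Kwon and Ham, 2026, Proposition S.1.) Suppose that $u$ and a finite class $\mathcal H$ are bounded by $b$, and that $U-u(X)$ is conditionally sub-Gaussian with parameter $b$. Least squares over $\mathcal H$ satisfies
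$$
\mathbb E\|\widehat u-u\|_2^2\le C\Big\{\min_{v\in\mathcal H}\|v-u\|_2^2+b^2\log|\mathcal H|/n\Big\}.
$$

**(F3)** (Assouad's lemma; Tsybakov, 2009, Section 2.7.2.) Let $\theta\in\{\pm1\}^D$, and suppose that $\|u_\theta-u_{\theta'}\|^2\ge\gamma\,\#\{i:\theta_i\ne\theta_i'\}$. Suppose also that flipping one sign changes the law of the data by at most $1-\tau$ in total variation. Then every estimator of $u_\theta$ has risk at least $\gamma D\tau/8$, averaged over $\theta$. A Kullback–Leibler bound $\kappa$ for each flip allows $\tau=e^{-\kappa}/2$.

**(F4)** (Bernstein's inequalities; Nikol'skii, 1975, Chapter 3.) A bounded function $u$ with Fourier transform supported in $[-\sigma,\sigma]^k$ extends to an entire function, and
$$
|u(x+\mathrm iy)|\le\|u\|_\infty e^{\sigma|y|_1},\qquad\|\partial_lu\|_\infty\le\sigma\|u\|_\infty.
$$

## S2 Proofs of the upper bounds in Section 4

Write $n=n_A$. By (3), $\widehat h$ is bounded by a constant. Applying (F2) conditionally on $\widehat h$ gives
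$$
\mathbb E\|\widehat g-g\|_2^2\le C\big(\mathbb E\|\widehat h-h\|_2^2+\overline\phi_{n_T}\big).
$$
It remains to bound the error of $\widehat h$.

**One layer.** Let $\lambda=2^j$ and $\zeta=\lambda^{d/\beta}/n\le1$. Lemma 1 applies to $F=\lambda^\alpha f_j/B$.

For the linear fit, take $\varepsilon=\zeta^{\beta/(2\beta+d)}$, so that $(\lambda/\varepsilon)^{1/\beta}=(n\lambda^2)^{1/(2\beta+d)}$. By Lemma 1(i), (3) and (F1), either response $U_j$ or $f_j(Z)$ gives
$$
\mathbb E\|\widehat h_j-h_j\|_2^2\le C\lambda^{-2\alpha}\big\{\zeta^{2\beta/(2\beta+d)}+\lambda^d/n\big\}. \tag{S.1}
$$
The full version uses this fit exactly when $\lambda^d/n\le\zeta^{1/2}$. The right side is then at most $C\lambda^{-2\alpha}\psi(\lambda,n)$.

Otherwise, put $\varepsilon^2=\psi(\lambda,n)$. Then $\varepsilon^2\ge\max\{\zeta^{2\beta/(2\beta+d)},\zeta^{1/2}\}$, and so
$$
\lambda^{d/\beta}\varepsilon^{-\max\{2,d/\beta\}}\le n\varepsilon^2. \tag{S.2}
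$$
Lemma 1(ii) and (F2) again give the bound $C\lambda^{-2\alpha}\psi(\lambda,n)$, with an extra $\log^2n$ if $2\beta=d$.

**Upper bound in Theorem 1.** The omitted layers have total supremum norm at most $Cn^{-\alpha\beta/d}$. For $1\le\lambda\le n^{\beta/d}$, we have $\lambda^{-2\alpha}\psi(\lambda,n)\asymp a(\lambda)+b(\lambda)$, where
$$
a(\lambda)=\lambda^{-2\alpha}\zeta^{2\beta/(2\beta+d)},\qquad b(\lambda)=\lambda^{-2\alpha}\min\{\lambda^d/n,\zeta^{1/2}\}.
$$
The function $a$ is a power of $\lambda$ with exponent $2d/(2\beta+d)-2\alpha$. Its endpoint values are $n^{-2\beta/(2\beta+d)}$ and $n^{-2\alpha\beta/d}$.

The function $b$ is a power on each side of $\lambda_*=n^{\beta/\{d(2\beta-1)\}}$, with exponents $d-2\alpha$ and $d/(2\beta)-2\alpha$. Moreover,
$$
b(1)=n^{-1},\qquad b(\lambda_*)=n^{-\frac{2\alpha\beta+d(\beta-1)}{d(2\beta-1)}},\qquad b(n^{\beta/d})=n^{-2\alpha\beta/d}.
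$$
Since $\psi\le1$ for larger $\lambda$,
$$
\sup_{\lambda\ge1}\lambda^{-2\alpha}\psi(\lambda,n)\asymp n^{-\rho_*}. \tag{S.3}
$$

By Minkowski's inequality, the root risk of $\widehat h$ is at most the sum of the root risks of the layers, plus the omitted tail. On a piece with nonzero exponent, this sum is geometric and is bounded by a multiple of its largest term. A piece with zero exponent costs a factor $\log^2n$ in the risk. If $d=2\alpha$, that piece contributes $O(n^{-1}\log^2n)=O(n^{-\rho_*})$. The other zero exponents, and the case $2\beta=d$, are covered by $\ell_n$. $\square$

**Theorem 3(i).** The omitted layers have total supremum norm at most $Cn^{-\alpha/d}$. Sum the square roots of (S.1) over dyadic $\lambda\le n^{1/d}$. The terms $\lambda^{-\alpha}(\lambda^d/n)^{1/2}$ sum to at most $C(n^{-\alpha/d}+n^{-1/2}\log n)$. Since $a(n^{1/d})\le n^{-2\alpha/d}$, the terms $a(\lambda)^{1/2}$ sum to at most $C\ell_n^{1/2}(n^{-\beta/(2\beta+d)}+n^{-\alpha/d})$. Squaring proves the claim. $\square$

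**Upper bound in Theorem 2.** Since $\beta\ge\max\{1,\alpha\}$, the chain rule gives $\|f\circ m\|_{\mathcal C^\alpha}\le C$ for all $m\in\mathcal M$. Hence $\|h\|_{\mathcal C^\alpha}\le C$. This ball has entropy $O(\varepsilon^{-d/\alpha})$ (Kolmogorov and Tikhomirov, 1959). Apply (F2) to the pseudo-labels, with a net of radius $n^{-\alpha/(2\alpha+d)}$. $\square$

## S3 Proof of the lower bounds in Theorems 1 and 4

Take $f=0$, a fixed bridge and uniform $X$. The pairs then carry no information, so $\mathcal R(n_A,n_T,\infty)\ge\underline\phi_{n_T}$. It remains to prove
$$
\mathcal R(n_A,n_T,\infty)\ge c\,\Psi(n_A,n_T). \tag{S.4}
$$
For $n_A\ge n_T$, this gives $cn_A^{-\rho_*}$ by (S.3), because $\psi$ is nonincreasing in $n$ and $\psi(\lambda,2n)\ge\psi(\lambda,n)/2$.

Fix $\lambda\ge1$ and put $\nu=n_A+n_T\lambda^{-2\alpha}$. Let $X$ be uniform, let $\delta=0$, and let the label noise be standard Gaussian. Suppose that integers $L,J\ge1$ and a number $A\in(0,1]$ satisfy
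$$
AL^\beta\le\lambda,\qquad(J-1)L\le\lambda,\qquad\nu A^2\le2^dL^dJ^{2d}. \tag{S.5}
$$
We first show that the risk is at least $c\lambda^{-2\alpha}A^2J^{-d}$.

**Step 1: construct the bridges.** For $k\in\{0,\dots,J-1\}^d$ and signs $\theta=(\theta_{ik})$, define the phases
$$
u_k^\theta(x)=4\pi L\,k\cdot x+A\sum_{i\in I}\theta_{ik}\varphi_i(x).
$$
By (S.5), $\|u_k^\theta\|_{\mathcal C^\beta}\le C\lambda$. Put $\Lambda=C_0\lambda$, with $C_0\ge8\pi$ so large that $\|u_k^\theta/\Lambda\|_{\mathcal C^\beta}\le1/2$.

Choose an odd multiple $b$ of $\pi/\Lambda$ in $[1/4,1/2]$. Let $V$ have density
$$
p_V(v)=\frac{1+\cos\Lambda v}{2b}\,\mathbf 1\{|v|\le b\}.
$$
This density is $2\Lambda$-Lipschitz on $\mathbb R$. Also, $\mathbb E\cos\Lambda V=1/2$ and $\mathbb E\sin\Lambda V=0$.

All coordinates of $M$ except the first are zero. With probability $1/2$, the first coordinate is a constant drawn uniformly from $[-1,1]$. Otherwise it is $V+u_k^\theta(\cdot)/\Lambda$, with $k$ uniform and independent of $V$. Thus $M\in\mathcal M$.

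**Step 2: separate the targets.** Let $f(z)=c_0\Lambda^{-\alpha}\sin(\Lambda z_1)$, with $c_0$ small enough for (2). The uniform component contributes zero to $h$ by symmetry, so
$$
h_\theta(x)=\frac{c_0\Lambda^{-\alpha}}{4J^d}\sum_k\sin u_k^\theta(x).
$$
On the core of cell $i$,
$$
\sin u_k^\theta(x)=\cos A\,\sin(4\pi Lk\cdot x)+\theta_{ik}\sin A\,\cos(4\pi Lk\cdot x).
$$
The core has side $1/(2L)$, and the vectors $k$ have nonnegative entries. The functions $\cos(4\pi Lk\cdot x)$ are therefore orthogonal on the core, with squared norms at least $(2L)^{-d}/2$. Hence
$$
\|h_\theta-h_{\theta'}\|^2\ge c\lambda^{-2\alpha}A^2L^{-d}J^{-2d}\,\#\{(i,k):\theta_{ik}\ne\theta'_{ik}\}.
$$

**Step 3: bound the information.** Given $X=x$, the density of $Z_1$ on $[-1,1]$ is
$$
\frac14+\frac1{2J^d}\sum_kp_V\big(z-u_k^\theta(x)/\Lambda\big).
$$
Flipping $\theta_{ik}$ changes it by at most $2AJ^{-d}$, and only for $x$ in cell $i$. The $\chi^2$ divergence for one pair is thus at most $32A^2L^{-d}J^{-2d}$. The Kullback–Leibler divergence for one label is
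$$
\|h_\theta-h_{\theta'}\|^2/2\le C\lambda^{-2\alpha}A^2L^{-d}J^{-2d}.
$$
By (S.5), the total Kullback–Leibler divergence is at most $C$. Applying (F3) with $D=L^dJ^d$ gives the bound $c\lambda^{-2\alpha}A^2J^{-d}$.

**Step 4: choose the parameters.** Put $\zeta=\lambda^{d/\beta}/\nu$. Each of the following choices satisfies (S.5).

- If $\zeta>1$, take $A=J=1$ and $L=\lfloor\lambda^{1/\beta}\rfloor$. Then $A^2J^{-d}=1$.
- If $\zeta\le1$, take $J=1$, $L=\lceil(\nu\lambda^2)^{1/(2\beta+d)}\rceil$ and $A=\lambda L^{-\beta}$. Then $A\le1$ and $A^2\ge c\zeta^{2\beta/(2\beta+d)}$.
- If $\zeta\le1$, we may also take $L=\lfloor\lambda^{1/\beta}\rfloor$, $J=\lceil\min\{\lambda^{1-1/\beta},\zeta^{-1/(2d)}\}\rceil$ and $A^2=\min\{1,L^dJ^{2d}/\nu\}$. Then
$$
A^2J^{-d}=\min\{J^{-d},L^dJ^d/\nu\}\ge c\min\{\zeta^{1/2},\lambda^d/\nu\}.
$$

Together, these bound the risk below by $c\lambda^{-2\alpha}\psi(\lambda,\nu)$. Taking the supremum over $\lambda$ proves (S.4). $\square$

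## S4 Details for Section 4.3

In this section $X$ is uniform and $Y=f(Z)$. Then $\delta=0$, and Assumption A holds by Hoeffding's lemma. A label is no more informative than a further pair with its pseudo-label. It therefore suffices to consider estimating $h$ from $n=n_A+n_T\le2n_A$ pairs. Constant factors in the Hölder norms do not matter, since $(Z,f)$ can be replaced by $(aZ,cf(\cdot/a))$ for small constants $a,c$.

### S4.1 Lower bound in Theorem 2

The term $\underline\phi_{n_T}$ was obtained in Section S3. Let $Z=(X,V)$, with $V$ uniform on $[0,1]^{q-d}$, and put $b=(2n^2)^{-1/q}/4$. Draw the black box as
$$
f(z)=\bar h_\theta(x)+b^\alpha\sum_{w\in\mathbb Z^q}\xi_w\chi(z/b-w),\qquad\bar h_\theta=L^{-\alpha}\sum_{i\in I}\theta_i\varphi_i,\qquad z=(x,v).
$$
The $\theta_i$ are independent fair signs, and the $\xi_w$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Every such $f$ has $\mathcal C^\alpha$ norm at most $C$.

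With probability at least $1-n^2(4b)^q/2=3/4$, the points $Z_j$ are $2b$-separated in the supremum norm. Given such points and $\theta$, the pseudo-labels involve disjoint sets of the $\xi_w$, so they are independent. Each contains an independent summand $c_jb^\alpha\xi_w$ with $c_j\ge c$.

The square root of the density of $\xi_w$ is Lipschitz and compactly supported. Flipping $\theta_i$ therefore contributes at most $C(Lb)^{-2\alpha}$ to the squared Hellinger distance for each $X_j$ in cell $i$. The total variation distance for this flip is at most
$$
1/4+C\{nL^{-d}(Lb)^{-2\alpha}\}^{1/2}.
$$
This is at most $1/2$ for $L=\lceil C_0(nb^{-2\alpha})^{1/(2\alpha+d)}\rceil$ with $C_0$ large. By (F3), the Bayes risk for $\bar h_\theta$ is at least
$$
cL^{-2\alpha}\asymp(b^{2\alpha}/n)^{\rho_0}\asymp n^{-\rho_0(1+4\alpha/q)}.
$$

Finally, $h-\bar h_\theta=b^\alpha\sum_w\xi_w\pi_w$, where $\pi_w(x)=\mathbb E\chi\{(x,V)/b-w\}$. These weights sum to one, and each is at most $(2b)^{q-d}$. Since $q\ge2d$,
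$$
\mathbb E\|h-\bar h_\theta\|^2\le b^{2\alpha}(2b)^{q-d}\le Cb^{2\alpha}/n=o(L^{-2\alpha}).
$$
The triangle inequality transfers the lower bound to $h$. $\square$

### S4.2 Proof of Theorem 3(ii)

We hide a weak signal in the black box along the graphs of a few random affine maps. A pair reveals one point of one graph, but the signal near that point is too weak to reveal the slope. Queries farther away then miss the graph.

Put $s=q-d>2d$ and $N'=n+N$. For large constants $C_0$ and $C_1$, with $C_1$ chosen first, set
$$
R=\lceil C_0N'^{\,3/(s-2d)}\rceil,\quad\varepsilon=(2R+1)^{-d},\quad L=(2R+1)\lceil(2n)^{1/d}\rceil,\quad Q=\lceil C_1n^2\varepsilon^{-2}\rceil.
$$

**Step 1: define the prior.** For $k\le Q$, draw $a_k$ uniformly from $[0,1]^s$, and draw an $s\times d$ matrix $B_k$ with entries uniform on $[0,1/(2d)]$. All these draws are independent. The bridge is uniform over the $Q$ maps $x\mapsto(x,a_k+B_kx)$.

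Let $w_k(i)\in\mathbb Z^s$ be the lattice point nearest to $L(a_k+B_kx_i)$. For $x$ in cell $i$,
$$
|L(a_k+B_kx)-w_k(i)|_\infty\le3/4. \tag{S.6}
$$
Call the elements of $I\times\mathbb Z^s$ *sites*, and let $S=\{(i,w_k(i)):i\in I,\ k\le Q\}$.

Draw independent fair signs $\theta_i$. Given these and the maps, draw independent signs $\xi_{iw}$, with mean $\varepsilon\theta_i$ on $S$ and mean zero elsewhere. Define
$$
f(x,v)=L^{-\alpha}\sum_{i,w}\xi_{iw}\,\varphi_i(x)\,\chi(Lv-w).
$$
Then $\|f\|_{\mathcal C^\alpha}\le C$. Each value of $f$ is determined by at most $2^s$ signs. We may therefore assume that the estimator $\widehat h$ sees the pairs and adaptively reads at most $2^sN'$ signs.

**Step 2: locate the target.** On cell $i$,
$$
h(x)=L^{-\alpha}\varphi_i(x)\sum_w\xi_{iw}\pi_w(x),\qquad\pi_w(x)=\frac1Q\sum_k\chi\{L(a_k+B_kx)-w\}.
$$
Let $\bar h$ be the conditional mean of $h$ given the maps and $\theta$. By (S.6) and $\chi\ge0$,
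$$
\theta_i\bar h(x)\ge c\varepsilon L^{-\alpha}\quad\text{on the core of cell }i. \tag{S.7}
$$
We have $\sum_w\chi(y-w)\chi(y'-w)\le\mathbf 1\{|y-y'|_\infty<2\}$. Hence $\mathbb E\sum_w\pi_w(x)^2\le Q^{-1}+(4/L)^s$. Since $L\ge R$ and $s>2d$,
$$
\mathbb E\|h-\bar h\|^2\le L^{-2\alpha}\{Q^{-1}+(4/L)^s\}\le\varepsilon^2L^{-2\alpha}(1/C_1+C/C_0). \tag{S.8}
$$

**Step 3: remove the distant signal.** The $n$ pairs use distinct maps with probability at least $1-n^2/Q\ge1/2$. Condition on such a choice of indices, and relabel so that pair $j$ uses map $j$. Thus $Z_j=(X_j,V_j)$ with $V_j=a_j+B_jX_j$. Let $i_j$ be the cell containing $X_j$, and put
$$
S_j=\{(i,w_j(i)):|i-i_j|_\infty\le R\},\qquad S^\circ=\bigcup_{j\le n}S_j.
$$
Generate $\xi^\circ$ in the same way as $\xi$, with $S^\circ$ in place of $S$. Couple the two arrays so that they agree outside $S\setminus S^\circ$.

Let $\widehat h^\circ$ be the output of the estimator on the same pairs and internal randomness, but with the signs $\xi^\circ$. Then $\widehat h=\widehat h^\circ$ unless the run on $\xi^\circ$ reads a site of $S\setminus S^\circ$.

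**Step 4: show that distant sites are not read.** A map $k>n$ is independent of the run on $\xi^\circ$, and $\mathbb P\{w_k(i)=w\}\le L^{-s}$ for every site. The run therefore reads a site of some such map with probability at most $2^sN'QL^{-s}$.

For $j\le n$, let $E_j$ be the event that the run reads a site $(i,w_j(i))$ with $|i-i_j|_\infty>R$. We make two changes of measure.

First, generate $\xi^\circ$ with $\bigcup_{l\ne j}S_l$ in place of $S^\circ$. At most $|S_j|\le1/\varepsilon$ signs change from biased to fair. The density of the old law with respect to the new one is therefore at most $(1+\varepsilon)^{1/\varepsilon}\le e$.

Second, given $(X_j,B_j)$, the vector $V_j$ is uniform on a unit cube contained in $[0,2]^s$. Replace it by an independent uniform vector on $[0,2]^s$, and set $a_j=V_j-B_jX_j$. The density ratio is at most $2^s$.

Under the resulting law, $B_j$ is independent of the pairs and the signs, and hence of the run. The point $w_j(i)$ is obtained by rounding $LV_j+LB_j(x_i-X_j)$. If $|i-i_j|_\infty>R$, then $L|x_i-X_j|_\infty\ge R$. Given the run, the $s$ coordinates of $LB_j(x_i-X_j)$ are then independent, with densities at most $2d/R$. Each read thus causes $E_j$ with probability at most $(2d/R)^s$. Under the original law,
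$$
\mathbb P(E_j)\le e\,2^s\cdot2^sN'(2d/R)^s.
$$
Adding these bounds, and taking $C_0$ large relative to $C_1$, gives
$$
\mathbb P(\widehat h\ne\widehat h^\circ)\le CN'QR^{-s}\le CC_1N'^{\,3}R^{2d-s}\le CC_1/C_0\le1/8. \tag{S.9}
$$

**Step 5: conclude.** Call cell $i$ *free* if $|i-i_j|_\infty>R$ for every $j\le n$. At least half of the cells are free, because $n(2R+1)^d\le L^d/2$. Given the covariates, $\widehat h^\circ$ is independent of $\theta_i$ for each free cell $i$.

Let $X_0$ be an independent uniform point in the union of the cores, and let $i_0$ be its cell. Then $\mathbb P\{\theta_{i_0}\widehat h^\circ(X_0)\le0\}\ge1/4$. Use (S.9), and then remove the conditioning on distinct indices, to obtain
$$
\mathbb P\{\theta_{i_0}\widehat h(X_0)\le0\}\ge1/16.
$$
The cores have total volume $2^{-d}$. By (S.7), $\mathbb E\|\widehat h-\bar h\|^2\ge c\varepsilon^2L^{-2\alpha}$, where $c$ does not depend on $C_0$ or $C_1$. For large $C_1$ and $C_0$, (S.8) now yields
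$$
\mathbb E\|\widehat h-h\|^2\ge c\varepsilon^2L^{-2\alpha}\ge cn^{-2\alpha/d}R^{-2(\alpha+d)}\ge cn^{-2\alpha/d}N'^{\,-6(\alpha+d)/(q-3d)}.
$$
This Bayes risk bounds the minimax risk from below. $\square$

### S4.3 Proof of Corollary 1

We may assume $\eta<1$. In the instances of Section S4.2, $g=h$ is $(\alpha\wedge1)$-Hölder with constant $C$. Let $\Pi$ average over a regular grid of cubes with side of order $n^{-\kappa_1}$, where $\kappa_1=(\alpha/d+1/2)/(\alpha\wedge1)$. Then $\|\Pi h-h\|^2\le Cn^{-2\alpha/d-1}$.

On each cube, estimate the average of $\int f\,d\widehat\mu$ by $\lceil n^{2\alpha/d+1}\rceil$ Monte Carlo draws. Each draw takes $x$ uniformly from the cube, takes $z$ from $\widehat\mu(\cdot\mid x)$, and queries $f(z)$. Adding $\Pi\widehat v$ gives an estimator $\widetilde g$. Since $\Pi$ is a contraction,
$$
\mathbb E\|\widetilde g-h\|^2\le3\,\mathbb E\|\widehat g_{\rm Imp}-h\|^2+Cn^{-2\alpha/d-1}.
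$$
This estimator uses at most $Cn^{\kappa'}$ queries, where $\kappa'=\max\{\kappa,d\kappa_1+2\alpha/d+1\}$ does not depend on $q$. If $q>3d$ and $6\kappa'(\alpha+d)/(q-3d)\le\eta$, Section S4.2 bounds its Bayes risk below by $cn^{-2\alpha/d-\eta}$. The last term in the display is of smaller order, which proves the claim. $\square$

## S5 Proofs for Section 5

The lower bound in Theorem 4 was proved in Section S3. For the upper bound, write $\Psi=\Psi(n_A,n_T)$ and keep the layers $j\le\lceil\log_2n/(2\alpha)\rceil$. The squared supremum norm of the omitted part is at most $C/n\le C\Psi$.

For a retained layer, put $\lambda=2^j$, $\nu_j=n_A+n_T\lambda^{-2\alpha}$ and $\varepsilon_j^2=\psi(\lambda,\nu_j)$. We claim that $\mathcal K(f_j)$ has a net $\mathcal H_j$ of radius $C\lambda^{-\alpha}\varepsilon_j\le C\Psi^{1/2}$ with
$$
\log|\mathcal H_j|\le C\nu_j\varepsilon_j^2\log^2n. \tag{S.10}
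$$

If $\varepsilon_j=1$, one point suffices. Otherwise $\varepsilon_j^2\ge1/n$ and $(\lambda/\varepsilon_j)^{d/\beta}\le\nu_j\varepsilon_j^2$, and one of two cases holds.

- If $\varepsilon_j^2\ge(\lambda^{d/\beta}/\nu_j)^{1/2}$, then (S.2) holds with $\nu_j$ in place of $n$, and Lemma 1(ii) gives (S.10).
- If $\varepsilon_j^2\ge\lambda^d/\nu_j$, the space in Lemma 1(i) has dimension at most $C\nu_j\varepsilon_j^2$. Covering its unit ball at radius $\varepsilon_j$, and moving the centers into the class, gives (S.10).

For layers with $n_A\ge\nu_j/2$, regress $f_j(Z)$ on $X$ over $\mathcal H_j$. By (F2) and (S.10), each has risk at most $C\Psi\log^2n$. There are $O(\log n)$ such layers, so their sum $\widehat h_A$ has risk at most $C\Psi\log^4n$ for the corresponding part of $h$.

Every other retained layer has $\nu_j\le2n_T\lambda^{-2\alpha}$, and hence $\log|\mathcal H_j|\le Cn_T\Psi\log^2n$. Let $\mathcal H$ consist of all sums of one element from each of these nets and one element from the net of $\Delta$ in Algorithm 1. This class is uniformly bounded by (3), and
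$$
\log|\mathcal H|/n_T\le C(\Psi\log^3n+\overline\phi_{n_T}),\qquad\mathbb E\min_{v\in\mathcal H}\|\widehat h_A+v-g\|_2^2\le C(\Psi\log^4n+\overline\phi_{n_T}).
$$
Regress $Y-\widehat h_A(X)$ over $\mathcal H$, and add the fit to $\widehat h_A$. Applying (F2) conditionally on $\mathcal D_A$ completes the proof. $\square$

## S6 Proofs of auxiliary results

**Proof of Lemma 1(i).** The functions within a given distance of a linear space form a closed convex set. It is therefore enough to approximate $F\circ m$ for a fixed $m\in\mathcal M$. Extend $m$ to a $2\pi$-periodic map on $\mathbb R^d$ with $\mathcal C^\beta$ norm at most $C$.

Fix a real even Schwartz kernel whose Fourier transform is supported in $[-1,1]^d$ and equals one near the origin. Let $m_\omega$ be the convolution of $m$ with this kernel at scale $1/\omega$. Its coordinates are real trigonometric polynomials of degree at most $\omega$. The kernel has vanishing moments and $m$ is Lipschitz, so
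$$
\|m-m_\omega\|_\infty\le C\omega^{-\beta},\qquad\|\partial_lm_\omega\|_\infty\le C.
$$
Set
$$
\omega=(\lambda/\varepsilon)^{1/\beta},\qquad t=1+\frac{\log(1/\varepsilon)}{2\beta},\qquad y=\frac t\omega,\qquad G=F\circ m_\omega.
$$
By (F4), $F$ is $q\lambda$-Lipschitz for the supremum norm. Hence $\|F\circ m-G\|_\infty\le C\varepsilon$. The function $G$ is entire and periodic. We bound it at the points $x\pm\mathrm iye_l$, where $x$ is real and $e_l$ is a coordinate vector.

Write $m_\omega=m_{\omega/t}+(m_\omega-m_{\omega/t})$. By (F4), $|\partial_lm_{\omega/t}|\le Ce^{(\omega/t)y}=Ce$ on the segment from $x$ to $x\pm\mathrm iye_l$. The first summand thus has imaginary part at most $Cy$ at the endpoint. The second summand is bounded by $C(t/\omega)^\beta$ on $\mathbb R^d$ and has degree at most $\omega$. By (F4), it is at most $C(t/\omega)^\beta e^t$ at the endpoint. Consequently,
$$
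\lambda\,|\operatorname{Im}m_\omega(x\pm\mathrm iye_l)|_1\le C_2\lambda y+C\varepsilon t^\beta e^t\le C_2\lambda y+C.
$$
The last step holds because $\varepsilon e^t=e\,\varepsilon^{1-1/(2\beta)}$ and $\beta\ge1$. Applying (F4) to $F$ gives $|G(x\pm\mathrm iye_l)|\le Ce^{C_2\lambda y}$.

Let $G_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of $G$. By Cauchy's theorem, those of $G(\cdot\pm\mathrm iye_l)$ are $G_ke^{\mp k_ly}$. Parseval's identity, summed over $l$ and both signs, gives
$$
\sum_{|k|_\infty>\Omega}|G_k|^2\le Ce^{-2(\Omega-C_2\lambda)y}.
$$
For $\Omega=C_2\lambda+2\beta\omega$, the right side equals $Ce^{-4\beta t}\le C\varepsilon^2$. Truncating the Fourier series of $G$ at degree $\Omega$ proves the claim. $\square$

**Proof of Lemma 1(ii).** The class $\mathcal M$ has supremum-norm entropy at most $Cu^{-d/\beta}$ at radius $u$ (Kolmogorov and Tikhomirov, 1959). Since $F$ is $q\lambda$-Lipschitz, the class $\mathcal T=\{F\circ m:m\in\mathcal M\}$ satisfies $H(u,\mathcal T)\le C(\lambda/u)^{d/\beta}$. Let $\mathcal T_0$ be a smallest $\varepsilon/4$-net of $\mathcal T$. Then
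$$
H(u,\mathcal T_0)\le C\{\lambda/(u\vee\varepsilon)\}^{d/\beta}.
$$

Let $\mathbb G$ be the isonormal Gaussian process on $L^2([0,1]^d)$. By linearity, its suprema over $\mathcal T_0$ and over $\operatorname{conv}\mathcal T_0$ coincide. Sudakov's lower bound and Dudley's upper bound (Vershynin, 2018, Sections 7.4 and 8.1) give
$$
\varepsilon\,H(\varepsilon/4,\operatorname{conv}\mathcal T_0)^{1/2}\le C\,\mathbb E\sup_{v\in\mathcal T_0}\mathbb G(v)\le C\lambda^{d/(2\beta)}\int_0^2(u\vee\varepsilon)^{-d/(2\beta)}\,du.
$$
The integral is $O(1)$ if $d<2\beta$, $O(\log(e/\varepsilon))$ if $d=2\beta$, and $O(\varepsilon^{1-d/(2\beta)})$ if $d>2\beta$.

Replacing $F\circ M$ by its nearest point in $\mathcal T_0$ and averaging shows that every element of $\mathcal K(F)$ is within $\varepsilon/4$ of $\operatorname{conv}\mathcal T_0$. We thus obtain a cover of $\mathcal K(F)$ of the stated size by balls of radius $\varepsilon/2$. Moving their centers into $\mathcal K(F)$ gives the required $\varepsilon$-net. $\square$
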